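\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\mb}{\mathbf}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}

\title{How many extremes are determined by the maxima of scale mixtures?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract:}
The extremal index of a scale mixture describes its maximum. We ask how much of the upper end of a sample such maxima determine. For a non-negative series, knowing the law of the maximum within $\eps$ under every independent rescaling amounts to knowing the joint distribution function of the sample within $\eps$. We find the worst error that this leaves in the joint law of the $k$ largest order statistics, measured over rectangles, among all dimensions and all dependence structures. As $\eps\to0$, this error vanishes if and only if $k=o(\log(1/\eps))$. It equals $\eps^{1-\kappa+o(1)}$ when $k\log k/\log(1/\eps)\to\kappa<1$, and $\exp(-\eps^{-(1+o(1))/k})$ when $k\log k\geq\log(2/\eps)$ and $k=o(\log(1/\eps))$. A single order statistic has the larger threshold $k\sim\pi^{-1}\log(1/\eps)$. For stationary series it is enough to use stationary factors and two sample sizes. We illustrate with max-stable series, independent blocks and high-dimensional Gaussian approximation.}

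\section{Introduction}

Randomly rescaled series describe insurance losses driven by a common hazard (Lescourret and Robert \cite{LR} 2006) and, when the factors are zeros and ones, records with missing observations (Weissman and Cohen \cite{WC} 1995, Mladenovi\'c and Piterbarg \cite{MP} 2006). Ferreira and Ferreira (\cite{FF}, 2013) brought these models together. For stationary series with Pareto-type margins, and under moment and mixing conditions, they computed the limit law of the maximum and the multivariate extremal index.

We keep their model, $X_{ij}=Y_{ij}T_{ij}$ for $i\geq1$ and $j=1,\dots,d$, but suppose only that
\begin{itemize}
\item[(a)] $\mb Y=\{\mb Y_i\}_{i\geq1}$ is a sequence of random vectors in $[0,\infty)^d$,
\item[(b)] $\mb T=\{\mb T_i\}_{i\geq1}$ is a sequence of random vectors in $[0,\infty)^d$, independent of $\mb Y$.
\end{itemize}

The extremal index is defined through the componentwise maximum $\mb M_n$ of $\mb X_1,\dots,\mb X_n$. Its purpose is to describe clustering, which also involves the second largest value, the third, and so on. This raises the following question. \emph{If the maxima of two series have the same law, up to $\eps$, under every choice of factors, how many of their largest order statistics must have nearly the same joint law?}

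The choice $T_{ij}=1/u_{ij}$ turns $\{\mb M_n\leq\mb 1\}$ into $\{Y_{ij}\leq u_{ij}\text{ for all }i\leq n,\,j\leq d\}$, and conditioning on $\mb T$ reduces any factors to this case. The hypothesis is therefore a bound on the Kolmogorov distance, defined for random $n\times d$ arrays by
\[
\rho(\mb V,\mb W)=\sup_{\mb u\in\R^{n\times d}}|P(\mb V\leq\mb u)-P(\mb W\leq\mb u)|.
\]
Write $V_{(1)j}\geq\dots\geq V_{(n)j}$ for the order statistics of column $j$, and put
\begin{equation}\label{Omega}
\Omega_k(\eps)=\sup\Big|P\big(V_{(l)j}\in J_{lj},\ l\leq k_j,\ j\leq d\big)-P\big(W_{(l)j}\in J_{lj},\ l\leq k_j,\ j\leq d\big)\Big|.
\end{equation}
The supremum is over all $n$ and $d$, all ranks $1\leq k_j\leq n$ with $k_1+\dots+k_d=k$, all intervals $J_{lj}=(a_{lj},b_{lj}]$, possibly unbounded, and all real arrays with $\rho(\mb V,\mb W)\leq\eps$. Inclusion--exclusion loses a power of $n$, so it says nothing about $\Omega_k(\eps)$ even for $k=2$.

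Our main result (Theorem \ref{main}) is that, as $\eps\to0$,
\[
\Omega_k(\eps)\to0\qquad\text{if and only if}\qquad k=o\big(\log(1/\eps)\big).
\]
We also find the size of the error. It is roughly $k^k\eps$ until this quantity reaches one. Beyond that point it is still small, but it is doubly exponential in $k^{-1}\log(1/\eps)$. The proof first extracts the $k$ largest values without ordering them (Section \ref{sprel}), then bounds the cost of sorting them (Section \ref{ssort}), and finally constructs matching examples (Section \ref{sjoint}). A single order statistic is determined up to rank $\pi^{-1}\log(1/\eps)$, and in the worst case no further (Section \ref{ssingle}). We return to time series in Section \ref{scases} and give an application to high-dimensional data in Section \ref{sappl}.

For $\eps=0$ the question belongs with R\'enyi's theorem on void probabilities (\cite{Re}, 1967), and the link between thinning and generating functions is classical (see, e.g., B\l aszczyszyn and Yogeshwaran \cite{BY} 2012). Approximate information of the above kind is what Leadbetter's condition $D$ and the normal comparison lemma provide (Leadbetter \emph{et al.} \cite{LLR} 1983), as do the central limit theorems over rectangles (Chernozhukov \emph{et al.} \cite{CCK} 2023). Results on further order statistics have used additional structure. Hsing \emph{et al.} (\cite{HHL}, 1988) and Hsing (\cite{Hs}, 1988) treat fixed ranks in stationary sequences under stronger mixing conditions. Ding \emph{et al.} (\cite{Di}, 2025) and Song and Feng (\cite{SF}, 2026) treat sums of independent vectors. We know of no earlier determination of (\ref{Omega}).

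Several of our tools come from other subjects. Analytic continuation as in Proposition \ref{slice} was used to recover distributions from erased data by Moitra and Saks (\cite{MS}, 2013) and Polyanskiy \emph{et al.} (\cite{PSW}, 2017). The approximation of a conjunction by a Chebyshev polynomial is due to Linial and Nisan (\cite{LN}, 1990) and Nisan and Szegedy (\cite{NS}, 1994). Its recursive use is modelled on quantum search (H\o yer \emph{et al.} \cite{HMW} 2003, Childs \emph{et al.} \cite{Ch} 2022). The truncation in Proposition \ref{small} adapts an idea of Sherstov (\cite{Sh}, 2013). The signed weights in the lower bound are of the kind used to show that the majority function has large approximate degree (Paturi \cite{Pa} 1992, Bun and Thaler \cite{BT} 2015). We prove everything that we need from these sources.

\section{Preliminary results and the unordered largest values}\label{sprel}

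Throughout, $0<\eps\leq1$ and
\[
L=\log(2/\eps),\qquad\lambda=L/k,\qquad\text{so that}\quad\eps=2e^{-\lambda k}.
\]
An \emph{interval} is a set $(a,b]\cap\R$ with $-\infty\leq a\leq b\leq\infty$, a \emph{box} is a product of intervals, and $\one$ denotes an indicator. In this section $\mb V$ and $\mb W$ are $n\times d$ arrays with $\rho(\mb V,\mb W)\leq\eps$. By monotone limits, the bound also holds for thresholds with some entries equal to $+\infty$. We write $\D[h]=Eh(\mb V)-Eh(\mb W)$, and $\mb x_{\cdot j}$ is column $j$ of an array $\mb x$.

Let $\mathcal S$ be the class of non-increasing, left-continuous functions $\phi:\R\to[0,1]$ with finitely many values. For $x\in\R^n$, $c\in(-\infty,\infty]$, $\phi\in\mathcal S$ and an integer $s\geq0$, define
\[
G_{c,\phi,s}(x)=\one\{\text{exactly $s$ of the $x_i$ exceed $c$}\}\prod_{i:\,x_i>c}\phi(x_i).
\]

\begin{pro}\label{slice}
For any such $c_j,\phi_j,s_j$, $j=1,\dots,d$, and any $0<v\leq1$,
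\[
\Big|\D\Big[\prod_{j=1}^dG_{c_j,\phi_j,s_j}(\mb x_{\cdot j})\Big]\Big|\leq\eps\,v^{-2(s_1+\dots+s_d)}\exp\Big(\frac{4L}{\pi}\arctan v\Big).
\]
\end{pro}
\begin{proof}
By continuity we may take $v<1$. The quantity to be bounded is the coefficient of $z_1^{s_1}\cdots z_d^{s_d}$ in the polynomial
\[
f(\mb z)=\D\Big[\prod_{j=1}^d\ \prod_{i:\,x_{ij}>c_j}z_j\phi_j(x_{ij})\Big].
\]
We have $|f|\leq2$ on the closed unit polydisc. If $z_j\in[0,1]$, the function equal to $1$ for $x\leq c_j$ and to $z_j\phi_j(x)$ for $x>c_j$ has the form $P(U\geq x)$, for a random variable $U$ with values in $[c_j,\infty]$. Take independent such variables $U_{ij}$, independent of both arrays. Then $f(\mb z)=P(\mb V\leq\mb U)-P(\mb W\leq\mb U)$, so $|f|\leq\eps$ on $[0,1]^d$.

Put $b=\arctan v<\pi/4$. For $|w|=v$,
\[
|\operatorname{Im}\operatorname{artanh}w|=\frac12\arctan\frac{2|\operatorname{Im}w|}{1-v^2}\leq b.
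\]
Thus a point $\mb z$ with all $|z_j|=v^2$ can be written as $z_j=\tanh^2(a_j+\ii b_j)$, with $a_j,b_j$ real and $|b_j|\leq b$. Since $|\tanh\zeta|\leq1$ for $|\operatorname{Im}\zeta|\leq\pi/4$, the analytic function
\[
g(\zeta)=f\big(\tanh^2(a_1+\zeta b_1/b),\dots,\tanh^2(a_d+\zeta b_d/b)\big)
\]
is bounded by $2$ on this strip and by $\eps$ on the real line. The three-lines theorem gives $|f(\mb z)|=|g(\ii b)|\leq\eps(2/\eps)^{4b/\pi}$, and Cauchy's inequality finishes the proof.
\end{proof}

Fix ranks $1\leq k_j\leq n$ with sum $k$. Let $\widetilde{\mb V}\in\R^k$ list, column by column, the $k_j$ largest values of column $j$ in a uniformly random order. The orders are independent of each other and of $\mb V$. Define $\widetilde{\mb W}$ in the same way.

\begin{pro}\label{unordered}
If $\lambda\geq1$, then for every box $B\subset\R^k$,
\[
|P(\widetilde{\mb V}\in B)-P(\widetilde{\mb W}\in B)|\leq\eps\,(87\lambda^2)^k.
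\]
\end{pro}
\begin{proof}
We first derive two identities for one column $x\in\R^n$ with rank $h$. Let $\widetilde x$ be a random ordering of $x_{(1)},\dots,x_{(h)}$. For $u\in[-\infty,\infty]^h$ and $S\subset\{1,\dots,h\}$, put $\phi_S(y)=h^{-1}\sum_{l\in S}\one\{y\leq u_l\}$, which belongs to $\mathcal S$. Ryser's inclusion--exclusion formula for the permanent reads
\begin{equation}\label{ryser}
P(\widetilde x\leq u)=\frac{h^h}{h!}\sum_S(-1)^{h-|S|}\prod_{l=1}^h\phi_S(x_{(l)}).
\end{equation}
The absolute values of the coefficients add up to at most $(2e)^h$.

Next, let $\phi\in\mathcal S$ take the value $a_i$ on $(c_{i+1},c_i]$, where $\infty=c_0>c_1>\dots>c_{q+1}=-\infty$ and $a_0\leq\dots\leq a_q$. Put $\Pi_i=\prod_{l\leq h}\min(\phi(x_{(l)}),a_i)$, so that $\Pi_0=a_0^h$ and $\Pi_q=\prod_{l\leq h}\phi(x_{(l)})$. A value above $c_i$ contributes the same factor to $\Pi_i$ and $\Pi_{i-1}$. Any other value contributes $a_i$ to the first and $a_{i-1}$ to the second. Summing the differences $\Pi_i-\Pi_{i-1}$ gives
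\begin{equation}\label{telescope}
\prod_{l=1}^h\phi(x_{(l)})=a_0^h\,G_{\infty,\phi,0}(x)+\sum_{i=1}^q\sum_{s=0}^{h-1}\big(a_i^{h-s}-a_{i-1}^{h-s}\big)G_{c_i,\phi,s}(x).
\end{equation}
These coefficients are non-negative, with sum at most $h\leq2^h$.

Now write $\one_B$ as a signed sum of $2^k$ indicators of lower orthants, and apply (\ref{ryser}) and (\ref{telescope}) in each column. This expresses $P(\widetilde{\mb V}\in B\mid\mb V=\mb x)$ as a linear combination of the products in Proposition \ref{slice}, with $\sum s_j\leq k$ and with coefficients of total absolute value at most $(8e)^k$. With $v=1/\lambda$, the bound of that proposition is at most $\eps\lambda^{2k}e^{4k/\pi}\leq\eps(4\lambda^2)^k$. Finally, $32e<87$.
\end{proof}

\section{The cost of sorting}\label{ssort}

It remains to pass from boxes for a vector to boxes for its sorted version. A \emph{sorted indicator} on $\R^k$ is a function
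\[
F(x)=\prod_{l=1}^k\one\{x_{(l)}\in J_l\},
\]
where $J_1,\dots,J_k$ are intervals. For a finite linear combination $p$ of indicators of boxes, let $\|p\|$ be the infimum of $\sum|c_B|$ over all representations $p=\sum c_B\one_B$. Boxes are closed under intersection, so $\|pp'\|\leq\|p\|\,\|p'\|$. Also $\|1\|=1$, and permuting the variables or adding unused ones does not increase the norm.

The endpoints of the $J_l$ cut $\R$ into at most $2k+1$ intervals, which we call \emph{cells}. The value $F(x)$ depends only on the cells of the coordinates. Therefore
\begin{equation}\label{exact}
\|F\|\leq(2k+1)^k\leq(3k)^k.
\end{equation}
We shall see in Section \ref{sjoint} that the factor $k^k$ cannot be avoided in an exact representation. Here we show that it disappears once a small uniform error is allowed. The first step splits the problem into smaller ones.

\begin{pro}\label{split}
Let $F$ be a sorted indicator on $\R^k$ and $1\leq m\leq k$. There are sorted indicators $F_1,\dots,F_m$, each in at least one and at most $2k/m$ variables, and a partition of $\R^k$ into at most $(16m)^k$ boxes, such that on each box
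\[
F(x)=\prod_{g=1}^mF_g(x_{S_g}).
\]
Here $S_1,\dots,S_m$ is a partition of $\{1,\dots,k\}$ that depends on the box.
\end{pro}
\begin{proof}
Divide $\{1,\dots,k\}$ into successive non-empty blocks $R_1,\dots,R_m$ of size at most $\lceil k/m\rceil\leq2k/m$. Let $F_g$ be the sorted indicator with intervals $J_l$, $l\in R_g$.

Number the cells from left to right. Give coordinate $i$ the \emph{key} (cell of $x_i$, $i$), and list the coordinates by decreasing key in the lexicographic order. Let $S_g$ consist of the coordinates whose position in the list lies in $R_g$, and let $\kappa_g$ be the smallest key in $S_g$. The $l$th entry of the list lies in the same cell as $x_{(l)}$, and likewise within each $S_g$. This gives the factorization.

Partition $\R^k$ according to the pattern $(S_g,\kappa_g)_{g\leq m}$, and fix a pattern that occurs. A point has this pattern if and only if, for each $g$, the coordinate named in $\kappa_g$ lies in the cell named in $\kappa_g$, and every $i\in S_g$ has its key in $[\kappa_g,\kappa_{g-1})$, with no upper restriction when $g=1$. Each of these conditions confines one coordinate to a union of consecutive cells. Hence the classes of the partition are boxes.

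There are at most $m^k$ choices for the sets $S_g$, and at most $\prod_g|S_g|\leq2^k$ for the named coordinates. The named cells form a non-increasing sequence, for which there are at most $\binom{2k+m}{m}\leq8^k$ choices.
\end{proof}

The gain comes from combining the $m$ factors through a polynomial of degree much smaller than $m$.

\begin{pro}\label{constant}
There is an absolute constant $C_0\geq1$ such that every sorted indicator $F$ on $\R^k$ admits a function $p$ with
\[
p=1\ \text{ on }\{F=1\},\qquad|p|\leq\tfrac14\ \text{ on }\{F=0\},\qquad\|p\|\leq C_0^k.
\]
\end{pro}
\begin{proof}
Let $\mathcal C_D$ denote the Chebyshev polynomial of degree $D$. With $a=3/4$ and $b=50$, define
\[
Q(y)=\mathcal C_{10}\Big(\frac{b+a-2y}{b-a}\Big)\Big/\mathcal C_{10}\Big(\frac{b+a}{b-a}\Big)=\sum_{i=0}^{10}q_iy^i.
\]
By convexity, $\mathcal C_{10}(1+t)\geq1+100t$ for $t\geq0$. As $(b+a)/(b-a)\geq1.03$, the denominator is at least $4$. So $Q(0)=1$ and $|Q|\leq1/4$ on $[3/4,50]$. Put $c_Q=\sum|q_i|80^i\geq1$ and $C_0=(640c_Q)^2$.

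We use induction on $k$. For $k<40$, take $p=F$ and apply (\ref{exact}). For $k\geq40$, apply Proposition \ref{split} with $m=40$. Let $p_g$ be the function given by the induction hypothesis for $F_g$, so that $\|p_g\|\leq A:=C_0^{k/20}$. Define
\[
p=\sum_B\one_B\,Q(y_B),\qquad y_B(x)=\sum_{g=1}^{40}\big(1-p_g(x_{S_g})\big),
\]
where $B$ runs over the boxes of the partition. The $g$th term of $y_B$ is $0$ if $F_g=1$, and lies in $[3/4,5/4]$ otherwise. Thus, on $B$, we have $y_B=0$ where $F=1$ and $y_B\in[3/4,50]$ where $F=0$. This proves the first two properties. Since $\|y_B\|\leq80A$,
\[
\|p\|\leq640^k\,c_Q\,A^{10}\leq(640c_Q)^k\,C_0^{k/2}=C_0^k.\qedhere
\]
\end{proof}

Raising $p$ to the power $m$ would give an error below $e^{-m}$ at the cost $C_0^{mk}$. Splitting once more is far cheaper.

\begin{pro}\label{small}
There is an absolute constant $C_1\geq3$ such that, for every sorted indicator $F$ on $\R^k$ and every integer $m\geq1$, there is a function $p$ with
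\[
\sup|F-p|\leq e^{-m},\qquad\|p\|\leq(C_1m)^k.
\]
\end{pro}
\begin{proof}
If $m>k$, take $p=F$. Otherwise apply Proposition \ref{split}, and let $p_g$ be the function of Proposition \ref{constant} for $F_g$. Then $\|p_g\|\leq A:=C_0^{2k/m}$. Put
\[
e_{g,0}=1,\qquad e_{g,t}=p_g^t-p_g^{t-1}\quad(t\geq1).
\]
Since $p_g^t\to F_g$, we have $F_g=\sum_{t\geq0}e_{g,t}$. Moreover $|e_{g,t}|\leq5\cdot4^{-t}$ and $\|e_{g,t}\|\leq2A^t$. Writing $|\mb t|=t_1+\dots+t_m$, define
\[
p=\sum_B\one_B\sum_{|\mb t|\leq5m}\ \prod_{g=1}^me_{g,t_g}(x_{S_g}).
\]
Without the restriction on $\mb t$, this sum would equal $F$. Hence
\[
|F-p|\leq5^m\sum_{|\mb t|>5m}4^{-|\mb t|}\leq5^m2^{-5m}\sum_{\mb t}2^{-|\mb t|}=(10/32)^m\leq e^{-m}.
\]
The inner sum has $\binom{6m}{m}\leq2^{6m}$ terms, each of norm at most $2^mA^{5m}$. Therefore
\[
\|p\|\leq(16m)^k\,2^{7m}C_0^{10k}\leq(2^{11}C_0^{10}m)^k.\qedhere
\]
\end{proof}

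\section{The joint law of the largest order statistics}\label{sjoint}

The two previous sections combine into a comparison inequality that involves neither $n$ nor $d$.

\begin{pro}\label{upper}
Let $C_2=87C_1$. If $\lambda\geq1$, then for every integer $m\geq1$,
\begin{equation}\label{twobounds}
\Omega_k(\eps)\leq2e^{-m}+\eps\,(C_2\lambda^2m)^k,\qquad\text{and also}\qquad\Omega_k(\eps)\leq\eps\,(261\lambda^2k)^k.
\end{equation}
\end{pro}
\begin{proof}
Apply to column $j$ of both arrays an increasing bijection from $\R$ onto $(j,j+1)$, and transform the intervals accordingly. This changes neither $\rho$ nor the probabilities in (\ref{Omega}). The columns now have disjoint ranges, so each $V_{(l)j}$, $l\leq k_j$, has a fixed rank among the $k$ entries of $\widetilde{\mb V}$. The two events in (\ref{Omega}) therefore have indicators $F(\widetilde{\mb V})$ and $F(\widetilde{\mb W})$ for one sorted indicator $F$. By Proposition \ref{unordered}, for any $p$,
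\[
|EF(\widetilde{\mb V})-EF(\widetilde{\mb W})|\leq2\sup|F-p|+\|p\|\,\eps(87\lambda^2)^k.
\]
Take $p$ from Proposition \ref{small} for the first bound, and $p=F$ with (\ref{exact}) for the second.
\end{proof}

We turn to lower bounds. All our examples have $d=1$ and come from the following construction.

\begin{pro}\label{balls}
Let $\xi$ and $\xi'$ be random finite multisets of positive numbers such that
\[
\Big|E\prod_{x\in\xi}\phi(x)-E\prod_{x\in\xi'}\phi(x)\Big|\leq\eps
\]
for every non-increasing $\phi:(0,\infty)\to[0,1]$. For each $n$ there are exchangeable vectors $\mb V,\mb W\in[0,\infty)^n$ with $\rho(\mb V,\mb W)\leq\eps$, whose non-zero entries form $\xi$ and $\xi'$, respectively, with probability tending to one as $n\to\infty$.
\end{pro}
\begin{proof}
Send each element of $\xi$ independently to a uniformly chosen index in $\{1,\dots,n\}$. Let $V_i$ be the largest element sent to $i$, or $0$ if there is none. Construct $\mb W$ from $\xi'$ in the same way. For $\mb u\geq\mb 0$,
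\[
P(\mb V\leq\mb u)=E\prod_{x\in\xi}\phi(x),\qquad\phi(x)=n^{-1}\#\{i:u_i\geq x\},
\]
and similarly for $\mb W$. For other $\mb u$ both probabilities vanish. The probability that two elements receive the same index tends to zero.
\end{proof}

The next bound rests on the fact that a monotone function with values in $[0,1]$ cannot have large increments at many levels. For a polynomial or power series $f$, let $|f|_1$ be the sum of the absolute values of its coefficients.

\begin{pro}\label{product}
Let $f(z)=\sum_{i=0}^r\mu_iz^i=(1-z)^sq(z)$, where $q$ is a non-zero real polynomial and $s\geq1$. If $m\geq1$, $mr\leq k$ and $0\leq t<r$, then
\[
\Omega_k(\eps)\geq\min\big\{2|f|_1^{-m},\ \eps\,|q|_1^{-m}m^{sm}\big\}\ |\mu_0+\dots+\mu_t|^m.
\]
\end{pro}
\begin{proof}
Let $\gamma$ denote the minimum. The signed measure $\gamma\mu^{\otimes m}$ on $\{0,\dots,r\}^m$ has total mass zero and total variation at most $2$. It is therefore the difference of two probability laws. Fix numbers $a_1>b_1>a_2>\dots>a_m>b_m=1$. To $(i_1,\dots,i_m)$ associate the multiset with $i_g$ copies of $a_g$ and $r-i_g$ copies of $b_g$, for each $g$. Let $\xi$ and $\xi'$ be the multisets obtained from the two laws.

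For non-increasing $\phi$ with values in $[0,1]$, put $\delta_g=\phi(b_g)-\phi(a_g)$. Then $\delta_g\geq0$ and $\sum\delta_g\leq1$. From the identity $\sum_i\mu_ix^iy^{r-i}=(y-x)^s\sum_iq_ix^iy^{r-s-i}$ and the inequality of the means,
\[
\Big|E\prod_{x\in\xi}\phi(x)-E\prod_{x\in\xi'}\phi(x)\Big|
=\gamma\prod_{g=1}^m\Big|\sum_i\mu_i\phi(a_g)^i\phi(b_g)^{r-i}\Big|
\leq\gamma|q|_1^m\prod_{g=1}^m\delta_g^s\leq\gamma|q|_1^mm^{-sm}\leq\eps.
\]
On the other hand, $i_g\leq t$ holds exactly when the element of rank $(g-1)r+t+1$ is at most $b_g$. The probabilities that this happens for all $g$ differ by $\gamma|\mu_0+\dots+\mu_t|^m$. Apply Proposition \ref{balls} and let $n\to\infty$.
\end{proof}

We can now prove the main result.

\begin{teo}\label{main}
Let $k\geq1$, $0<\eps\leq1$ and $\lambda=k^{-1}\log(2/\eps)$. There are absolute constants $c,C>0$ such that the following hold.
\begin{itemize}
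\item[(i)] If $\lambda\geq\max(1,\log k)$, then
\[
\eps\,(k/2)^k\leq\Omega_k(\eps)\leq\eps\,(261\lambda^2k)^k.
\]
\item[(ii)] If $1\leq\lambda\leq\log k$, then
\[
\exp\big(-Ce^\lambda\log(2\lambda)\big)\leq\Omega_k(\eps)\leq11\exp\big(-c\,e^\lambda/\lambda^2\big).
\]
\item[(iii)] If $\eps\to0$ and $k$ depends on $\eps$, then $\Omega_k(\eps)\to0$ if and only if $k=o(\log(1/\eps))$.
\end{itemize}
The lower bounds remain true if (\ref{Omega}) is restricted to $d=1$, exchangeable vectors and intervals of the form $(-\infty,b]$.
\end{teo}
\begin{proof}
(i) The upper bound is in (\ref{twobounds}). Proposition \ref{product} with $f(z)=1-z$, $m=k$ and $t=0$ gives, for all $k$ and $\eps$,
\begin{equation}\label{simple}
\Omega_k(\eps)\geq\min\{2^{1-k},\ \eps k^k\}.
\end{equation}
If $\lambda\geq\log k$, then $\eps k^k\leq2$ and the lower bound follows.

(ii) For the upper bound, let $y=e^{\lambda-1}/(C_2\lambda^2)$, which is at most $k$. If $y\geq1$, take $m=\lfloor y\rfloor$ in (\ref{twobounds}). Since $\eps=2e^{-\lambda k}$,
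\[
\Omega_k(\eps)\leq2e^{-m}+2e^{-k}\leq4e^{1-y}\leq11e^{-y}.
\]
If $y<1$, the bound $\Omega_k(\eps)\leq11e^{-y}$ is trivial.

For the lower bound, put $m_0=\lceil e^{\lambda+3}\rceil$ and $\delta=1/(\lambda+3)$. It suffices to show that
\begin{equation}\label{goal}
\Omega_k(\eps)\geq(16\lambda+50)^{-2m_0}.
\end{equation}
If $k<2m_0$, this follows from (\ref{simple}), because now $\eps k^k\geq2$. Otherwise set
\[
t=\Big\lfloor\frac{k}{2m_0}\Big\rfloor,\qquad r=2t,\qquad m=\Big\lfloor\frac kr\Big\rfloor,\qquad D=2\Big\lfloor\frac{\delta t}2\Big\rfloor+1,\qquad s=r-2(D-1).
\]
Then $m_0\leq m\leq2m_0$, $D\geq\delta t/2$ and $s\geq(1-\delta)r$. As $D$ is odd,
\[
R(x)=\Big(\frac{t\,\mathcal C_D(x/t)}{Dx}\Big)^2
\]
is an even polynomial of degree $2(D-1)$. The identity $|\mathcal C_D(\sin\theta)|=|\sin D\theta|$ shows that $R(0)=1$ and that $0\leq R(x)\leq\min\{1,t^2/(Dx)^2\}$ for $|x|\leq t$. Define
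\[
\mu_{t+x}=(-1)^x\binom{2t}{t+x}\binom{2t}{t}^{-1}R(x),\quad x=-t,\dots,t,\qquad f(z)=\sum_{i=0}^r\mu_iz^i.
\]

The $r$th difference of a polynomial of degree less than $r$ is zero. So $\mu$ annihilates all polynomials of degree less than $s$, and $f=(1-z)^sq$ with $\deg q\leq r-s$. Expanding $(1-z)^{-s}$ up to degree $r-s$ gives
\[
|q|_1\leq\binom rs|f|_1\leq2^r|f|_1.
\]
The weights $\mu_i$ are symmetric about $t$, have sum zero and satisfy $\mu_t=1$. Hence $\mu_0+\dots+\mu_t=1/2$. Furthermore,
\[
|f|_1\leq1+2\int_0^\infty\min\Big\{1,\frac{t^2}{D^2x^2}\Big\}\,dx=1+\frac{4t}{D}\leq8\lambda+25.
\]
Since $rm\geq k-r\geq k(1-1/m)\geq k(1-\delta)$, we also have
\[
sm\log m\geq k(1-\delta)^2(\lambda+3)\geq k(\lambda+1).
\]
Consequently $\eps|q|_1^{-m}m^{sm}\geq2(e/2)^k|f|_1^{-m}\geq2|f|_1^{-m}$. Proposition \ref{product} now yields $\Omega_k(\eps)\geq2(2|f|_1)^{-m}$, which implies (\ref{goal}).

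(iii) Suppose that $\lambda\to\infty$. For each fixed $m$, the first bound in (\ref{twobounds}) equals $2e^{-m}+2(C_2m\lambda^2e^{-\lambda})^k$ and tends to $2e^{-m}$. Hence $\Omega_k(\eps)\to0$. Suppose instead that $\lambda\leq\Lambda$ along a subsequence, for some $\Lambda\geq1$. Along it $k\to\infty$ and $\Omega_k(\eps)\geq\Omega_k(2e^{-\Lambda k})$. By (ii), the last quantity is at least a positive constant as soon as $\log k\geq\Lambda$.
\end{proof}

\begin{cor}\label{rates}
Let $\eps\to0$.
\begin{itemize}
\item[(i)] If $k\log k/L\to\kappa\in[0,1)$, then $\Omega_k(\eps)=\eps^{1-\kappa+o(1)}$.
\item[(ii)] If $k\log k\geq L$ and $k=o(L)$, then $\Omega_k(\eps)=\exp\big(-\eps^{-(1+o(1))/k}\big)$.
\end{itemize}
\end{cor}
\begin{proof}
In both cases $\lambda\to\infty$. In the first, Theorem \ref{main}(i) gives $\log\Omega_k(\eps)=\log\eps+k\log k+O(k\log\lambda)$, and $k\log\lambda=o(L)$. In the second, Theorem \ref{main}(ii) gives $\log\log(1/\Omega_k(\eps))=\lambda+O(\log\lambda)$.
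\end{proof}

\begin{rem}
By (\ref{simple}), an inequality $\Omega_k(\eps)\leq A_k\eps$ valid for all $\eps$ would need $A_k\geq k^k$, and it would be useless once $k\log k\geq L$. This is why the approximations of Section \ref{ssort} are needed to reach $k=o(L)$. We have not optimized the constants, and the two exponents in Theorem \ref{main}(ii) differ by a factor of order $\lambda^2\log(2\lambda)$.
\end{rem}

\begin{rem}\label{rect}
Theorem \ref{main} is unchanged if $\rho$ is replaced by the supremum over all boxes. The upper bounds are immediate. In the examples of Proposition \ref{product}, a box that excludes the value $0$ in some coordinate has probability at most $k/n$ under both laws. Any other box agrees on $[0,\infty)^n$ with a lower orthant.
\end{rem}

\section{A single order statistic}\label{ssingle}

Define
\[
\omega_k(\eps)=\sup\big|P(V_{(k)}\leq u)-P(W_{(k)}\leq u)\big|,
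\]
where the supremum is over $n\geq k$, $u\in\R$ and random vectors in $\R^n$ with $\rho(\mb V,\mb W)\leq\eps$. The next result shows that the failure in Theorem \ref{main}(iii) concerns the dependence between the order statistics. For $k\sim\kappa L$ with $0<\kappa<1/\pi$, each of the $k$ marginal laws is determined up to a power of $\eps$, although the joint law is not determined.

\begin{teo}\label{single}
Let $\eps\to0$. If $\limsup k/L<1/\pi$, then $\omega_k(\eps)=O(\eps^\gamma)$ for some $\gamma>0$. If $\liminf k/L>1/\pi$, then $\liminf\omega_k(\eps)>0$.
\end{teo}
\begin{proof}
Suppose that $k\leq\kappa L$ with $\kappa<1/\pi$. Summing Proposition \ref{slice} over $s<k$, with $\phi=1$, gives
\[
\omega_k(\eps)\leq2k\,e^{L\chi(v)},\qquad\chi(v)=\frac4\pi\arctan v-1-2\kappa\log v.
\]
Since $\chi(1)=0$ and $\chi'(1)=2/\pi-2\kappa>0$, we have $\chi(v)<0$ for some $v<1$. This proves the first claim.

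For the second, put $h=k-1$. Then $h\to\infty$, and there is $\sigma\in(0,1)$ such that eventually $\eps\geq e^{-\pi\sigma h}$. Choose $\sigma<\sigma_1<\sigma_2<1$ and a smooth even function $\psi:\R\to[0,1]$, with compact support in $(-1,1)$ and equal to $1$ on $[-\sigma_2,\sigma_2]$. Write $\psi(\theta)=\int K_0(s)e^{\ii s\theta}ds$, where $K_0$ is a real even Schwartz function. Define
\[
K(y)=4hK_0(4hy)e^{-y^2},\qquad B_y(w)=\frac{w-\tanh y}{1-w\tanh y},\qquad g(w)=w^{2h}-\int_\R K(y)B_y(w)^{2h}\,dy.
\]
The function $g$ is analytic in the unit disc and has real coefficients. It is even, because $B_{-y}(-w)=-B_y(w)$.

We first study its coefficients, in the Banach algebra of absolutely convergent Fourier series in $w=e^{\ii\vartheta}$, with norm $|\cdot|_1$. On the circle, $e^{-2|y|}\leq|B_y'|\leq e^{2|y|}$. So the function $H_y=(B_y(w)/w)^{2h}$ has modulus one and derivative at most $2h(e^{2|y|}-1)$ in modulus. The Cauchy--Schwarz inequality and Parseval's identity give $|H_y|_1\leq1+4h(e^{2|y|}-1)$. With $y=s/(4h)$, this implies
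\[
e^{-y^2}|H_y|_1\leq1+2e|s|.
\]
For fixed $s$ we have $B_y(w)/w=1+y(w-w^{-1})+O(y^2)$ in norm, and hence $H_y\to e^{\ii s\sin\vartheta}$ in norm. By dominated convergence,
\[
w^{-2h}g(w)\to1-\psi(\sin\vartheta)\quad\text{in norm}.
\]
Thus $|g|_1\leq A$ for a constant $A\geq1$. The coefficient $g_{2h}$ of $w^{2h}$ tends to the mean of $1-\psi(\sin\vartheta)$, which is positive.

We next bound $g$ on $(-1,1)$. Put $\tau(x)=\tanh^{2h}x-1$. Since $B_y(\tanh x)=\tanh(x-y)$,
\[
g(\tanh x)=1-\widehat K(0)+\tau(x)-(K*\tau)(x),
\]
where the hat denotes the Fourier transform. In the strip $|\operatorname{Im}\zeta|\leq\pi/4$ we have $|\tau(\zeta)|\leq h|\cosh\zeta|^{-2}$, so $|\tau(x\pm\ii\pi/4)|\leq2h/\cosh2x$. Shifting the line of integration gives
\[
|\widehat\tau(\theta)|\leq\pi h\,e^{-\pi|\theta|/4}.
\]
Also $\widehat K(\theta)=E\psi((\theta+Z)/(4h))$, with $Z$ centred normal of variance $2$. Therefore $0\leq1-\widehat K\leq1$ everywhere, and $1-\widehat K(\theta)\leq2e^{-4(\sigma_2-\sigma_1)^2h^2}$ for $|\theta|\leq4\sigma_1h$. Fourier inversion now yields
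\[
\sup_{(-1,1)}|g|=O(he^{-\pi\sigma_1h})=o(\eps).
\]

Finally, let $f(z)=(1-z)g(\sqrt z)/A$. This is a real power series with $|f|_1\leq2$ and $f(1)=0$. Hence $f(z)=Ez^N-Ez^{N'}$ for two random variables with values in $\{0,1,\dots\}$. Eventually $|f|\leq\eps$ on $[0,1]$, while
\[
P(N<k)-P(N'<k)=g_{2h}/A.
\]
Apply Proposition \ref{balls} to $N$ and $N'$ copies of the number $1$, and take $u=0$. We obtain $\omega_k(\eps)\geq g_{2h}/A$, which stays away from zero.
\end{proof}

\section{Scale mixtures and some particular cases}\label{scases}

Let $\mb Y$ and $\mb Y'$ satisfy (a). Let $\mb X$ and $\mb X'$ be their scale mixtures by a sequence $\mb T$ independent of both, with maxima $\mb M_n$ and $\mb M_n'$. We write $\rho_n$ for the distance $\rho$ between the first $n$ terms of two sequences.

Extreme value approximations usually hold only above a high level $\mb u\in(0,\infty)^d$, so we also consider the censored sequence $\mb Y\vee\mb u=\{\mb Y_i\vee\mb u\}_{i\geq1}$. The factors in Ferreira and Ferreira (\cite{FF}, 2013) are stationary, and we show that such factors suffice. Put
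\[
\Delta_n=\sup\big|P(\mb M_n\leq\mb u)-P(\mb M_n'\leq\mb u)\big|,
\]
where the supremum is over stationary $\mb T$ with values in $[0,1]^d$.

\begin{pro}\label{mix}
\begin{itemize}
\item[(i)] For every $\mb T$, $\rho_n(\mb X,\mb X')\leq\rho_n(\mb Y,\mb Y')$. If $\mb T$ has values in $[0,1]^d$, then also $\rho_n(\mb X\vee\mb u,\mb X'\vee\mb u)\leq\rho_n(\mb Y\vee\mb u,\mb Y'\vee\mb u)$.
\item[(ii)] If $\mb Y$ and $\mb Y'$ are stationary, then $\Delta_n\leq\rho_n(\mb Y\vee\mb u,\mb Y'\vee\mb u)\leq3(\Delta_n+\Delta_{2n})$.
\end{itemize}
\end{pro}
\begin{proof}
The distance between censored sequences is the supremum over thresholds $\mb v_i\geq\mb u$. Given $\mb T$, non-negative thresholds $\mb v_i$ for $\mb X$ become thresholds $\mb v_i/\mb T_i$ for $\mb Y$, with division by zero read as $+\infty$. These are still at least $\mb u$ if $\mb v_i\geq\mb u$ and $\mb T_i\leq\mb 1$. This proves (i) and the first inequality in (ii).

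For the second, fix $\mb v_1,\dots,\mb v_n\geq\mb u$ and let
\[
\Phi(a,b)=P(\mb Y_i\leq\mb v_i,\ a\leq i\leq b)-P(\mb Y_i'\leq\mb v_i,\ a\leq i\leq b).
\]
Let $\mb T$ repeat the block $\mb u/\mb v_1,\dots,\mb u/\mb v_n$, followed by $2n$ zero vectors, with a uniformly random phase. This sequence is stationary. A window of length $N\in\{n,2n\}$ meets at most one copy of the block. It contains the whole block for $N-n+1$ phases, and cuts out each proper initial or final segment for exactly one phase. By the stationarity of $\mb Y$ and $\mb Y'$,
\[
3n\big(P(\mb M_N\leq\mb u)-P(\mb M_N'\leq\mb u)\big)=(N-n+1)\Phi(1,n)+\sum_{b=1}^{n-1}\Phi(1,b)+\sum_{a=2}^n\Phi(a,n).
\]
Subtracting the case $N=n$ from the case $N=2n$ gives $|\Phi(1,n)|\leq3(\Delta_n+\Delta_{2n})$.
\end{proof}

\begin{cor}\label{stat}
Let $\mb Y$ and $\mb Y'$ be stationary, with $3(\Delta_n+\Delta_{2n})\leq\eps$. Then, for every $\mb T$ with values in $[0,1]^d$, the difference in (\ref{Omega}) for the first $n$ terms of $\mb X\vee\mb u$ and $\mb X'\vee\mb u$ is at most $\Omega_k(\eps)$. In particular it tends to zero if $\eps\to0$ and $k=o(\log(1/\eps))$. This range of $k$ cannot be enlarged uniformly in $n$, $\mb Y$ and $\mb Y'$, even for $d=1$, $\mb T\equiv1$ and Pareto-type margins.
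\end{cor}
\begin{proof}
The bound follows from Proposition \ref{mix}, and its convergence from Theorem \ref{main}. For the last claim, take the exchangeable vectors in the lower bounds for $\Omega_k(\eps/6)$ and extend them periodically. The resulting sequences are stationary, and $\rho_N\leq\eps/6$ for all $N$.

Replace each term by its maximum with $\eta Z_i$, where the $Z_i$ are i.i.d.\ Pareto variables independent of both sequences. The margins become Pareto-type. Both joint distribution functions are multiplied by the same factor, so $\rho_N$ does not increase. The events in Proposition \ref{product} involve only thresholds that are at least $1$. Their probabilities are unaffected by censoring at $u=1/2$, and change arbitrarily little when $\eta$ is small.
\end{proof}

Part (i) of Proposition \ref{mix} allows any dependence within and between the factors. We give two cases where its hypothesis is easy to check.

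\begin{ex}[Max-stable series]
Suppose that the first $n$ terms of $\mb Y$ and $\mb Y'$ have multivariate extreme value distributions $e^{-\ell}$ and $e^{-\ell'}$ with Fr\'echet margins, as for max-autoregressive and moving maxima processes with Fr\'echet innovations. Suppose also that $|\log(\ell/\ell')|\leq\delta\leq1$. The derivative of $x\mapsto\exp(-e^x)$ is bounded by $1/e$, so $\rho_n(\mb Y,\mb Y')\leq\delta/e$. Hence, as $\delta\to0$, a relative error $\delta$ in the exponent function has a vanishing effect on the joint distribution function of the $o(\log(1/\delta))$ largest values of every scale mixture.
\end{ex}

\begin{ex}[Independent blocks]
Let $\mb Y$ be stationary, $n=bq$ and $l<q$. Let $\alpha$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over the events
\[
A=\{\mb Y_i\leq\mb v_i,\ i\leq p\},\qquad B=\{\mb Y_i\leq\mb v_i,\ p+l<i\leq n\},
\]
with $p\leq n$ and $\mb v_i\geq\mb u$, infinite entries being allowed. This is a coefficient of Leadbetter's type with varying levels. Let $\mb Y'$ consist of independent copies of $(\mb Y_1,\dots,\mb Y_q)$. Dropping the last $l$ constraints of each block and then separating the blocks one at a time gives
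\[
\rho_n(\mb Y\vee\mb u,\mb Y'\vee\mb u)\leq b\alpha+2bl\,P(\mb Y_1\not\leq\mb u).
\]
Suppose that the right side is $O(n^{-a})$ for some $a>0$. Then, for any factors in $[0,1]^d$, the joint distribution function of the $o(\log n)$ largest values of $\mb X\vee\mb u$ can be computed, up to $o(1)$, as if the blocks of $\mb Y$ were independent. For $k=o(\log n/\log\log n)$, the error is at most $n^{-a+o(1)}$ by Corollary \ref{rates}.
\end{ex}

\section{An application to high-dimensional data}\label{sappl}

Procedures that compare ordered test statistics with a sequence of critical values lead to the events in (\ref{Omega}). Let $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_N$ be independent centred vectors in $\R^n$, with $n,N\geq3$ and entries bounded by $B$. Suppose that $\mb V=N^{-1/2}\sum_a\boldsymbol\zeta_a$ has a covariance matrix with unit diagonal and smallest eigenvalue $\sigma^2>0$. Let $\mb W$ be centred Gaussian with the same covariance. Chernozhukov \emph{et al.} (\cite{CCK} 2023, Corollary 2.1) proved that
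\[
\rho(\mb V,\mb W)\leq\eps_N:=\frac{C'B(\log n)^{3/2}\log N}{\sigma^2\sqrt N},
\]
with $C'$ universal.

Assume that $\eps_N\to0$. By Theorem \ref{main}, the joint law of $(V_{(1)},\dots,V_{(k)})$ is approximated over boxes by its Gaussian counterpart whenever $k\leq n$ and $k=o(\log(1/\eps_N))$. For fixed $k$, the error is $O(\eps_N\log^{2k}(1/\eps_N))$. If $B$ and $\sigma$ are fixed and $\log n=N^{o(1)}$, Corollary \ref{rates} bounds the error by $N^{-1/2+o(1)}$ for all $k=o(\log N/\log\log N)$.

For comparison, Ding \emph{et al.} (\cite{Di} 2025, Theorem 4.1) obtain an error of order $k^2(B^2\log^5(nN)/N)^{1/4}$ for a single order statistic. Their result allows larger ranks and needs no condition on the eigenvalues. Ours uses nothing about $\mb V$ beyond the bound on $\rho$. By Remark \ref{rect}, no argument that is valid in all dimensions and uses only the distance over rectangles can go beyond $k=o(\log(1/\eps_N))$.

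\end{document}
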